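# Blind Pay-Per-Action Mechanisms: Near-Optimal Regret with Negligible Gains from Misreporting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An item is allocated in each of $T$ periods to one of $n$ risk-neutral agents. The item raises the probability of a binary action, such as a sale, that only the agent observes. These probabilities are fixed but unknown, outcomes are independent, the value of an action is private, and no report can be verified. We show that secrecy can take the place of verification. Suppose that agents do not see the allocation until after they report. Then for every $\varepsilon>0$ there is a prior-free mechanism, individually rational in expectation, in which a unilateral deviation from truthfulness gains at most $\varepsilon$ in expectation *over the whole horizon*. Its expected welfare and revenue are within $\sqrt{nT}\,\mathrm{polylog}(T/\varepsilon)$ of those of the full-information second-price auction. The welfare bound is optimal up to logarithms even without incentives. In contrast, if agents see their allocations, a bounded gain from deviating forces regret linear in $T$.

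## 1 Introduction

A seller allocates one item in each of the periods $t=1,\dots,T$. The agents care about *actions*, which the item makes more likely. Only an agent sees her own actions, so the seller must learn who benefits most from reports that cannot be checked. Nazerzadeh, Saberi and Vohra (2012), henceforth NSV, introduced this problem as a model of pay-per-action advertising. We look for a mechanism with strong forms of their four properties:

1. Every truthful agent has nonnegative expected utility.
2. The total expected gain from misreporting is negligible, for instance $T^{-10}$.
3. Expected welfare and revenue approach those of the second-price auction as fast as a non-strategic learner can approach the optimal welfare.
4. The mechanism uses no prior.

For i.i.d. values, NSV bound both the regret and the gain from misreporting by $\tilde O(T^{2/3})$. Their exploration schedule ignores the reports. They ask whether the optimal $\sqrt T$ regret can be reached when private information is dynamic.

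There is an obstacle to having all four properties. An agent who knows her true action rate also knows the seller's sampling error, and she profits from editing her reports to cancel it. We show that, when agents see their allocations, $\tilde O(\sqrt T)$ regret forces a gain of $\tilde\Omega(\sqrt T)$, and a bounded gain forces linear regret (Theorem 2).

Our main result is that the obstacle disappears when the allocation is temporarily hidden. For binary actions with fixed probabilities and independent outcomes, one mechanism then has all four properties (Theorem 1). Agents may misstate the value of an action, conceal actions and invent actions. Actions may also occur without the item, so that no single report can ever be proved false. If the item's effect is not too small, every best response to truthful rivals reports *all* outcomes correctly, with overwhelming probability.

The mechanism runs a sequence of blind randomized trials. It compares an agent's reports in periods with and without the item, and it pays a small bonus on the difference. Since she cannot tell these periods apart, a false report can only lower her expected bonus.

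The bonus does not settle the matter, because an agent can overbid and then conceal actions whenever she has been lucky. We therefore also hide *how many* items she received. The central lemma shows that this reduces what she knows about the error in a sample of size $\nu$ from order $\nu^{-1/2}$ to order $\nu^{-1}$, up to logarithms and in all the moments that matter. Total bonuses of $\tilde O(\sqrt{nT})$ then suffice, although exploration adapts to the reports.

**Organization.** Sections 1.1 and 1.2 cover the application and earlier work. Section 2 gives the model, Section 3 the mechanism and Section 4 the results. The proofs are in Section 5, with routine estimates in Appendix A. Sections 6 and 7 contain extensions and open problems.

### 1.1 Applications to Online Advertising

A period is a user, the item is an impression, and an action is a purchase. Each advertiser tells the platform which users bought, and the platform matches this list against its own record of who saw the ad. Some users would have bought anyway, so an impression is worth only its *lift*. Platforms measure lift with randomized holdouts (Johnson et al. 2017).

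Blindness is natural for offline purchases and for purchases that follow a view without a click. It fails if the advertiser can identify exposed users by her own tracking. The secrecy is temporary: the platform may publish its records after each trial.

### 1.2 Related Work

#### 1.2.1 Fixed Private Information

In pay-per-click auctions the platform observes the outcomes. Deterministic mechanisms that are truthful for every realization have regret of order $T^{2/3}$ (Babaioff et al. 2009, Devanur and Kakade 2009). Babaioff et al. (2010) obtain $\tilde O(\sqrt T)$ regret with truthfulness in expectation. Chen et al. (2026) study related trade-offs in contextual procurement, also with observed outcomes. Theorem 1 recovers the square-root rate, up to a negligible incentive error, when the platform observes no outcome at all.

#### 1.2.2 Dynamic Private Information

The efficient mechanisms of Bergemann and Välimäki (2010) and Athey and Segal (2013) use a known stochastic model. Kandasamy et al. (2023) extend the prior-free approach of NSV to general outcome spaces, with regret and incentive error $\tilde O(T^{2/3})$. Their $T^{2/3}$ lower bound concerns the expected maximum of several realized regrets. It does not apply to expected welfare and expected revenue taken separately, which are the measures of NSV and of this paper.

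In Braverman et al. (2019), strategic arms know their means and can be asked for them. Ben Yahmed et al. (2024) give a square-root bound in a model where an arm is, by assumption, unable to report more than it received. Dai et al. (2025) use costly audits. We need no audits and no restriction on reports, and our truthful agents need not know their action rates.

#### 1.2.3 Borrowed Techniques

Scoring a report against information that its sender lacks goes back to Crémer and McLean (1988). Rahman (2012) lets the principal create such information by secret randomization. Our bonus is a covariance score like that of Dasgupta and Ghosh (2013). Nissim et al. (2012) use a small strict incentive to overcome a small gain from lying.

Our auction mixes the entropy-regularized auctions of Huang and Kannan (2012), which gives shares resembling the inverse-gap weights of Abe and Long (1999). Dughmi et al. (2017) restore incentives by removing sampling bias. For that purpose we use Taylor expansion with sample splitting (see Koltchinskii and Li 2023) and the randomized telescoping sums of Rhee and Glynn (2015). The noise on sample sizes is modeled on Dwork et al. (2006). The main new steps are Lemmas 7–9.

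## 2 Definitions and Notation

There are $n\ge2$ agents and a known horizon $T\ge2$. The *type* of agent $i$ consists of a value per action $v_i\in[0,1]$ and probabilities $0\le q_i^0\le q_i^1\le1$. Her *lift* is $\delta_i=q_i^1-q_i^0$, and her value for the item is $\mu_i=v_i\delta_i$. The two largest values are $\mu_{(1)}\ge\mu_{(2)}$.

Each agent first submits a bid $b_i\in[0,1]$. In each period the item goes to at most one agent, and $x_{it}$ indicates that it goes to $i$. Every agent then privately observes an outcome $y_{it}\in\{0,1\}$ and earns $v_iy_{it}$. Given the allocation and the past, these outcomes are independent, with mean $q_i^1$ if $x_{it}=1$ and $q_i^0$ otherwise.

The mechanism may ask for reports $r_{it}\in\{0,1\}$ of the outcomes. At the end it charges $p_i$, which may be negative. An agent is *truthful* if $b_i=v_i$ and $r_{it}=y_{it}$ whenever she is asked. Her expected utility, net of what she earns without participating, is
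$$E\Big[\mu_i\sum_t x_{it}-p_i\Big].$$

**Information.** In the *blind* model an agent sees only her own outcomes and what the mechanism discloses. In the *visible* model she also sees $x_{it}$ before reporting.

**Individual Rationality.** Let $U_i$ be the utility of $i$ when everyone is truthful. We require $U_i\ge0$ for every type profile.

**Incentive Compatibility.** Let $U_i(\mathcal S)$ be her utility when she alone switches to a strategy $\mathcal S$, which may be adaptive and may depend on all the types. The mechanism is *$\varepsilon$-incentive compatible* if $U_i(\mathcal S)\le U_i+\varepsilon$ for every type profile, agent and strategy. The error $\varepsilon$ is a total, not an average per period.

**Efficiency and Revenue.** Under truthful play, let $\mathrm{Wel}=E[\sum_{i,t}\mu_ix_{it}]$ and $\mathrm{Rev}=E[\sum_ip_i]$. The second-price benchmarks are $T\mu_{(1)}$ and $T\mu_{(2)}$. The *regret* is $T\mu_{(1)}-\mathrm{Wel}$.

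## 3 A Blind Second-price Mechanism

**Parameters.** Given $\varepsilon\in(0,1)$, let $D=\lceil C_0\ln(T/\varepsilon)\rceil$ for a large absolute constant $C_0$. For $\ell\ge0$ define a temperature, a stage size and a bonus rate:
$$\tau_\ell=D^4\,2^{-\ell/D},\qquad M_\ell=\lceil nD^{20}/\tau_\ell^2\rceil,\qquad B_\ell=D^{11}/\tau_\ell .$$
Let $L$ be the largest index with $3\sum_{\ell\le L}(M_\ell+n)\le T$. If there is none, the mechanism allocates nothing, asks nothing and charges nothing. The exponents are not optimized.

**A smooth auction.** For a vector $s$ of scores, put
$$\Phi_\ell(s)=\sum_{k=0}^{\ell}\omega_k\,\tau_k\ln\sum_j e^{s_j/\tau_k},\qquad \omega_k=\frac{1/\tau_k}{\sum_{k'\le\ell}1/\tau_{k'}} .$$
The auction assigns shares $X_\ell=\nabla\Phi_\ell$ and credits agent $i$ with $\psi_{\ell,i}(s)=\Phi_\ell(s)-s_iX_{\ell,i}(s)$. Let $\Phi_\ell^{-i}$ be the same potential with agent $i$ removed. Charging her $\Phi_\ell^{-i}$ turns this into a smoothed second-price auction.

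**Blind trials.** Let $w$ be a probability vector and put $\nu_j=Mw_j(1-w_j)$. We will always have $\nu_j\ge D^{10}$. The procedure $\mathrm{Trial}(M,w)$ takes $M+n$ periods, during which nothing is disclosed.

1. For each $j$, let $W_j$ be a sum of $D$ independent integer variables with $\Pr[k]\propto\exp(-D^4|k|/\nu_j)$. Reset $W_j$ to $0$ if $|W_j|>\nu_j/8$.
2. Round $Mw_j-w_j\sum_{k\ne j}W_k/(1-w_k)$ up or down at random, preserving its mean. Add $W_j$ to obtain $N_j$.
3. Give $N_j$ items to each agent $j$ and leave the other periods idle, in uniformly random order. Then collect all reports.
4. For each $j$, draw $D\lfloor\nu_j/(2D)\rfloor$ disjoint pairs $(t,t')$ with $x_{jt}=1$ and $x_{jt'}=0$, uniformly at random. Split them into $D$ equal batches. Let $\hat\delta_j^{(k)}$ be the average of $r_{jt}-r_{jt'}$ over batch $k$, and let $\hat s_j^{(k)}=b_j\hat\delta_j^{(k)}$.

**Estimates.** Let $f$ be analytic near a point $a$, called the *anchor*. Write its Taylor series as $f(a+z)=\sum_kf_k[z,\dots,z]$, with $f_k$ symmetric and $k$-linear. From a trial we compute
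$$\hat f=\sum_{k=0}^{D}f_k\big[\hat s^{(1)}-a,\dots,\hat s^{(k)}-a\big].\tag{1}$$
The *gap* of agent $j$ at level $\ell$ and anchor $a$ is
$$g_j=\tau_\ell+\big|a_j-\max_{k\ne j}a_k\big| .$$

The mechanism appears in Figure 1. There $M'_\ell=M_{\ell+1}$ for $\ell<L$, and $M'_L$ is the expected length of the final phase. This expectation depends only on $n$, $T$ and $\varepsilon$.

> **Learning.** Start with $a=0$ and uniform $w$. For $\ell=0,\dots,L$:
>
> 1. Run $\mathrm{Trial}(M_\ell,w)$ and pay each agent $j$ the bonus $B_\ell\hat\delta_j^{(1)}$.
> 2. Agent $j$ *passes* if $|\hat s_j^{(k)}-a_j|\le D^{-3}g_j$ for all $k$. Each agent who fails is fined $D^6T$. If anyone fails, learning stops, and its remaining periods and the final phase are left idle.
> 3. If all pass, credit each agent $j$ with $M'_\ell\hat\psi_{\ell,j}$. Set $w\leftarrow\hat X_\ell$ and then $a\leftarrow\hat s^{(1)}$.
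>
> **Survey** (always held). Independently draw $G\in\{0,\dots,L\}$ with $\Pr[G\ge\ell]=\eta_\ell:=\min\{1,\tau_\ell^2/\tau_L\}$. Reset $a=0$. For $\ell=0,\dots,G$:
>
> 1. Run $\mathrm{Trial}(M_\ell,\text{uniform})$ and pay bonuses as above.
> 2. Let $H_{\ell,i}$ be the estimate (1) of $\Phi_\ell^{-i}$. Then set $a\leftarrow\hat s^{(1)}$.
>
> Let $I_{\ell,i}$ be $H_{\ell,i}-H_{\ell-1,i}$ clipped to $[-D^4\tau_\ell,D^4\tau_\ell]$, where $H_{-1,i}=0$. Charge agent $i$ the fee
> $$F_i=\sum_{\ell\le G}\frac{I_{\ell,i}}{\eta_\ell}\sum_{k=\ell}^LM'_k .$$
>
> **Final phase.** Allocate each remaining item at random according to the last $w$ from learning. Ask for no reports.

*Figure 1: Mechanism $\mathcal M$.*

The survey is needed because learning samples the losers too rarely to determine the second price. The fee $F_i$ uses neither the bid nor the reports of agent $i$. As in NSV, payments depend on reported actions in aggregate, and there is no fixed charge per action.

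## 4 Main Result

The notation $\tilde O$ hides an absolute constant and a fixed power of $\ln(T/\varepsilon)$.

**Theorem 1.** *In the blind model of Section 2, for every $\varepsilon\in(0,1)$ and every type profile, $\mathcal M$ has the following properties.*

1. *It is individually rational and $\varepsilon$-incentive compatible.*
2. *$T\mu_{(1)}-\mathrm{Wel}=\tilde O(\sqrt{nT})$ and $|\mathrm{Rev}-T\mu_{(2)}|=\tilde O(\sqrt{nT})$.*
3. *If $\delta_i\ge1/\ln T$, then every strategy $\mathcal S$ of agent $i$ satisfies*
$$U_i(\mathcal S)\le U_i+\varepsilon-\frac1T\,E\big[\text{number of her reports with }r_{it}\ne y_{it}\big].$$
4. *All payments are $\tilde O(T)$ in absolute value, whatever the agents do.*

*These statements remain true if the full history is published after each trial.*

By part 3, for such an agent, any strategy that does at least as well as truthfulness misreports some outcome with probability at most $\varepsilon T$. For $n\le T$, regret $\Omega(\sqrt{nT})$ is unavoidable even when outcomes are public (Auer et al. 2002).

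The next result shows that blindness cannot be dropped.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. In the visible model, let $n=2$, and let it be known that $v_i=1$ and $q_i^0=0$. If a mechanism is $\varepsilon$-incentive compatible, for some $\varepsilon\ge0$, and always has regret at most $R$, then*
$$(1+\varepsilon)(R+\sqrt T)\ge cT .$$

### 4.1 Examples

**Bernoulli values.** With $v_i=1$ and $q_i^0=0$ we get the Bernoulli example of NSV. Blindness means only that an agent who sees no action is not told whether she had the item. Taking $\varepsilon=T^{-10}$ gives regret $\tilde O(\sqrt{nT})$. If she is told, the same incentive requirement forces regret $\Omega(T)$.

**Private values and organic sales.** Now let $v_i$ be private and $q_i^0>0$. An advertiser can raise her bid and hide sales, in the spirit of the skewed bidding of Agarwal et al. (2009). She can also invent sales, and she can tailor both choices to her luck. Theorem 1 covers all such combinations.

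## 5 Analysis

If $L$ does not exist, then $T=O(nD^{12})$ and Theorem 1 is trivial. Otherwise $n$, $D$ and $1/\tau_L$ are at most $T$, and $L+1\le D^2$. The maximality of $L$ gives $T=O(DM_L)$. Hence
$$0<M'_\ell\le D^2M_\ell\quad\text{for all }\ell\le L.\tag{2}$$

All implied constants are absolute, and $C_0$ is chosen after them. A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is at most $T^{O(1)}2^{-D}$. A probability is *rare* if it is $e^{-\Omega(D^2)}$, and we use the same word for events. Since $\ln T\le D/C_0$, a rare probability multiplied by $T^{O(D)}$ is still rare. We may therefore ignore rare events when taking the expectation of a variable bounded by $T^{O(D)}$.

### 5.1 The Auction and Its Estimates

Fix a level $\ell$ and an anchor $a\in[-1,1]^n$, and drop the subscript $\ell$. Put
$$\rho_j=g_j/D^2,\qquad \sigma_j=X_j(a)\big(1-X_j(a)\big),\qquad \kappa_j=\partial_jX_j(a).$$
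The next two lemmas are proved in Appendix A.

**Lemma 3.**

(a) *For real $s$, we have $0\le\Phi(s)-\max_js_j\le D^3\tau$ and $s\cdot X(s)\ge\max_js_j-D^3\tau$.*

(b) *$\sigma_j=\Omega(\tau/(Dng_j))$ and $T^{-O(1)}\le\kappa_j\le\sigma_j/\tau$.*

(c) *$\Phi$ is analytic on the complex polydisc $\{z:|z_j-a_j|\le\rho_j\text{ for all }j\}$. On this polydisc,*
$$|X_j(z)-X_j(a)|=O(\sigma_j/D),\qquad|\partial_jX_j(z)-\kappa_j|\le\kappa_j/2,\qquad|\Phi(z)-\Phi(a)|\le2\max_j|z_j-a_j| .$$

(d) *Let $a'$ be real, with $|a'_j-a_j|\le D^{-3}g_j$ for all $j$. The quantities at level $\ell+1$ and anchor $a'$ satisfy $g'_j\ge g_j/3$ and $\sigma'_j\le17\sigma_j$.*

**Lemma 4.** *Let $f$ be analytic, with $|f-f(a)|\le A$, on a polydisc around $a$ with radii $\rho_j\ge T^{-O(1)}$. Let $f^D$ be its Taylor polynomial of degree $D$.*

(a) *We always have $|\hat f-f(a)|\le A\,T^{O(D)}$. If $|\hat s_j^{(k)}-a_j|\le\rho_j/6$ for all $j,k$, then $|\hat f-f(a)|\le A$.*

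(b) *$|f^D-f|\le2^{-D}A$ on the polydisc with radii $\rho_j/2$.*

(c) *If the vectors $\hat s^{(k)}$ are independent with mean $\mu$, then $E\hat f=f^D(\mu)$.*

**Lemma 5.** *A trial with all $\nu_j\ge D^{10}$ is feasible, and $EN_j=Mw_j$. Each agent $j$ has at least $\nu_j/2$ periods with the item and at least $\nu_j/2$ without it. If she is truthful, then outside a rare event $|\hat s_j^{(k)}-\mu_j|\le D^2/\sqrt{\nu_j}$ for all $k$.*

*Proof.* Each $W_j$ is symmetric, so $EN_j=Mw_j$. Without rounding the counts sum to $M$, so $\sum_jN_j\le M+n$. Also
$$|N_j-Mw_j|\le\nu_j/8+w_j\sum_{k\ne j}Mw_k/8+1\le\nu_j/2 .$$
Both $Mw_j$ and $M(1-w_j)$ are at least $\nu_j$, which gives the claim on periods. The last claim is Hoeffding's inequality. □

Call the anchor *accurate for $j$* if $|a_j-\mu_j|\le D^{-4}g_j$.

**Lemma 6.** *Whatever the agents do, every learning stage that is run starts with a probability vector $w$ such that*
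$$\sigma_j\le20\,w_j(1-w_j),\qquad\nu_j\ge\max\{D^{18}/g_j^2,\;D^{10}\}.\tag{3}$$
*Outside a rare event, in all these stages the anchor is accurate for every truthful agent, and every truthful agent passes.*

*Proof.* The first inequality holds initially, because $X_0(0)$ is uniform. Suppose that all agents pass a stage. Lemmas 3(c) and 4(a) give $\hat X_j=X_j(a)+O(\sigma_j/D)$. The estimator is linear in $f$, so $\sum_j\hat X_j=1$. Thus $\hat X$ is a probability vector with $\hat X_j(1-\hat X_j)\ge(1-O(1/D))\sigma_j$. Lemma 3(d) gives the first inequality at the next stage.

Together with Lemma 3(b), that inequality gives $\nu_j=\Omega(D^{19}/(\tau g_j))$. The second inequality follows because $\tau\le g_j\le2D^4$.

The initial anchor is accurate, since $g_j=D^4$. By Lemma 5 and (3), a truthful agent's scores are within $D^{-7}g_j$ of $\mu_j$ outside a rare event. If the anchor is accurate for her, she then passes, and by Lemma 3(d) the next anchor is accurate for her too. □

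In a survey trial $\nu_j\ge D^{20}/(2\tau_\ell^2)\ge D^{10}$, so Lemma 5 applies there as well.

### 5.2 What a Blind Agent Knows

Fix a trial and an agent $i$, condition on everything before the trial, and drop the subscript $i$. Let $\bar M=M+n$. Let $y$ be her vector of outcomes, let $Y$ be their sum, and put $K=\min\{Y,\bar M-Y\}$.

For her $h$-th pair $(t,t')$, let $Z_h=y_t-y_{t'}$. Define a linear functional on polynomials of degree at most $D$ by
$$\Lambda[z^k]=E[Z_1\cdots Z_k\mid y].$$
By symmetry it depends on $y$ only through $Y$. Put $\delta_Y=\Lambda[z]$ and $m=4D^4/\nu$.

If she knew nothing about the sample, $\Lambda$ would be evaluation at $\delta$. The next lemma shows that this is nearly so.

**Lemma 7.** *We always have $\delta_Y\ge0$. Outside a rare set of $y$,*
$$\big|\Lambda[(z-\delta)^k]\big|\le m^k\quad(k\le D),\qquad\big|\Lambda[z(z-\delta)^k]\big|\le(\delta_Y+2^{-D})\,m^k\quad(k<D),\tag{4}$$
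*and either $K=0$ or $\delta+m\le2Km$.*

*Proof.* The idea is to move differences from the outcomes onto the law $\pi$ of the hidden count $N$. Define
$$\varphi_0=1-q^0+q^0\zeta,\qquad\varphi_1=1-q^1+q^1\zeta,\qquad\chi=(1-q^0)(1-q^1)-q^0q^1\zeta .$$
For one pair, direct expansion gives
$$E\big[Z_h\,\zeta^{y_t+y_{t'}}\big]=\delta\zeta,\qquad E\big[(Z_h-\delta)\,\zeta^{y_t+y_{t'}}\big]=\delta(\zeta-\varphi_0\varphi_1)=(\varphi_1-\varphi_0)\chi .$$
Let $\nabla\pi(N)=\pi(N)-\pi(N+1)$. Expanding $(\varphi_1-\varphi_0)^k$ and shifting $N$, we get
$$
\begin{aligned}
E\Big[\zeta^Y\prod_{h\le k}(Z_h-\delta)\Big]&=\sum_N\pi(N)\,(\varphi_1-\varphi_0)^k\chi^k\,\varphi_1^{N-k}\varphi_0^{\bar M-N-k}\\
&=\sum_N\nabla^k\pi(N)\,\chi^k\,\varphi_1^{N}\varphi_0^{\bar M-N-k}.
\end{aligned}\tag{5}
$$
In the same way,
$$E\Big[\zeta^YZ_{k+1}\prod_{h\le k}(Z_h-\delta)\Big]=\delta\zeta\sum_N\nabla^k\pi(N)\,\chi^k\,\varphi_1^{N-1}\varphi_0^{\bar M-N-k-1}.\tag{6}$$
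By Lemma 5, all exponents in nonzero terms are nonnegative. For $k=0$ the right side of (6) has nonnegative coefficients, so $\delta_Y\ge0$.

The count $N$ is $W_i$ plus an independent integer. Let $\pi^\circ$ be its law if $W_i$ is never reset. A reset is rare, so $\|\pi-\pi^\circ\|_1$ is rare. The law $\varrho$ of each of the $D$ summands of $W_i$ satisfies $|\nabla\varrho|\le(m/2)\varrho$ pointwise. Placing one difference on each of $k$ factors of the convolution gives $|\nabla^k\pi^\circ|\le(m/2)^k\pi^\circ$. Hence
$$|\nabla^k\pi|\le(m/2)^k\pi+e_k,$$
where $e_k\ge0$ has rare total mass.

The coefficients of $\chi$ are bounded in absolute value by those of $\varphi_0$. Comparing the coefficients of $\zeta^j$ in (5) therefore gives
$$\Pr[Y=j]\,\big|\Lambda[(z-\delta)^k]\big|\le(m/2)^k\Pr[Y=j]+e'_k(j),$$
where $\Lambda$ is taken at $Y=j$ and $e'_k$ has rare total mass. Equation (6) gives the same bound for $\Lambda[z(z-\delta)^k]$, with an extra factor $\delta_Y$ in the main term.

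The values $j$ with $e'_k(j)>2^{-D}(m/2)^k\Pr[Y=j]$ have total probability at most $T^{O(D)}\|e'_k\|_1$, which is rare. At all other values (4) holds.

Finally, $Y$ and $\bar M-Y$ each dominate a binomial variable with mean at least $\delta\nu/2$. If $\delta\nu\ge D^2$, the Chernoff bound gives $K\ge\delta\nu/4$ outside a rare event. In either case $\delta\le(4K+D^2)/\nu$, which gives $\delta+m\le2Km$ when $K\ge1$. □

Now let her choose any report vector $r$ after seeing $y$. Let $\alpha_1$ be the fraction of her ones that she misreports, and let $\alpha_0$ be the fraction of her zeros that she misreports. A fraction of an empty set is $0$. Put
$$\alpha=1-\alpha_1-\alpha_0\in[-1,1],\qquad c=(1-\alpha)\,\delta_Y\ge0 .$$
Let $Z'_h=r_t-r_{t'}$ be the reported difference in pair $h$.

**Lemma 8.**

(a) *For all $y$ and $r$ there are numbers $\gamma_0=1,\gamma_1=0,\gamma_2,\dots,\gamma_D$ such that*
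$$E[Z'_1\cdots Z'_k\mid y,r]=\Lambda[z^k]\sum_{j\le k}\binom kj\gamma_j\alpha^{k-j}\qquad(k\le D).$$
*They satisfy $\gamma_j=0$ for $j>K$, and $|\gamma_j|\le2(1-\alpha)(8D/\sqrt K)^j$ for $1\le j\le K$.*

(b) *Outside a rare set of $y$, for every $r$, the conditional probability that $|\hat\delta^{(k)}-\alpha\delta|>D^2/\sqrt\nu$ for some $k$ is rare.*

*Proof.* The trial is invariant under permutations of its periods. So, given $y$, $r$ and the outcomes in the chosen pairs, the chosen periods are uniform among all tuples of distinct periods with those outcomes.

(a) If some pair has equal outcomes, exchanging its two periods shows that the product has mean zero. This always happens when $k>K$, and then $\Lambda[z^k]=0$ as well.

Otherwise $Z'_h=Z_h(\xi_h-\xi'_h)$. Here the $\xi_h$ are reports sampled without replacement from the periods with outcome $1$. The $\xi'_h$ are sampled in the same way, independently, from the periods with outcome $0$. For $j\le K$ put
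$$\gamma_j=E\prod_{h\le j}(\xi_h-\xi'_h-\alpha).$$
The identity follows by expansion. The bound on $\gamma_j$ is proved in Appendix A.

(b) Let $\beta$ be the batch size. In one batch, let $u$ and $u'$ be the fractions of ones among the periods with and without the item. Outside a rare event, $|u-u'-\delta|\le D/\sqrt\beta$. By Markov's inequality, this also holds conditionally on $y$, outside a rare set of $y$ that does not depend on $r$.

Given the outcomes in the pairs, each of the two reported counts is a sum of two hypergeometric variables. The means of the counts are $\beta(\alpha u+\alpha_0)$ and $\beta(\alpha u'+\alpha_0)$. Hoeffding's inequality holds for sampling without replacement (Hoeffding 1963). So the reported lift is within $O(D/\sqrt\beta)\le D^2/\sqrt\nu$ of $\alpha\delta$, outside a rare event. □

Call $y$ *typical* if it avoids the exceptional sets of Lemmas 7 and 8. By Lemma 8(a), her conditional expected bonus is $B\delta_Y-Bc$.

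Suppose that $y$ is typical and $\delta\ge1/\ln T$. Then $\delta_Y\ge\delta-m\ge1/(2D)$. Each false report adds at least $1/T$ to $1-\alpha$, and $B\ge D^7$. Therefore
$$Bc/2\ge(\text{number of false reports in the trial})/T.\tag{7}$$

### 5.3 Incentives in One Stage

In a learning stage, put
$$f(s)=\mu_iX_i(s)+\psi_i(s)=\Phi(s)+(\mu_i-s_i)X_i(s).$$
Then $M'\hat f$ is agent $i$'s credit plus the expected value of the items that the new shares give her. For a continuation value $0\le Q\le T^{O(1)}$, define
$$\Pi=B\hat\delta_i^{(1)}+\mathbf 1[\text{all pass}]\,(M'\hat f+Q)-\mathbf 1[i\text{ fails}]\,D^6T .$$

**Lemma 9.** *Suppose that all agents other than $i$ are truthful and that the anchor is accurate for them. For every bid $b$ and every reporting strategy of $i$,*
$$E\Pi\le B\delta_i+M'\Phi(\mu)+Q-\tfrac12B\,E[c]+\mathrm{negl}.$$
*If $i$ is truthful and the anchor is accurate for her too, then $E\Pi=B\delta_i+M'\Phi(\mu)+Q+\mathrm{negl}$.*

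*Proof.* On the polydisc of Lemma 3 we have $|f|=O(D^5)$. The second claim follows from Lemmas 4 and 5, inequality (3), and the identity $f(\mu)=\Phi(\mu)$.

For the first claim, write $\delta,\rho,\kappa$ for $\delta_i,\rho_i,\kappa_i$, and put $\lambda=B/M'$. From (3) and Lemma 3(b) we get $\kappa m\le80D^4/(\tau M)$. Together with (2), (3) and $\rho\le2D^2$, this gives
$$m\le D^{-9}\rho^2,\qquad m\le D^{-6}\rho,\qquad m\le D^{-5},\qquad\kappa m\le1,\qquad\lambda\ge D^4\kappa m.\tag{8}$$
Let $\delta^+=\delta_Y+2^{-D}$ and $c^+=(1-\alpha)\delta^+\le4$. The difference $c^+-c$ is negligible.

*Step 1: reduction to one variable.* Define
$$u(z)=f(z,\mu_{-i}),\qquad P(z)=f^D(z,\mu_{-i}),\qquad V(\theta)=\Lambda[P(\theta z)].$$
The estimate $\hat f$ is affine in each batch. Given the allocation, the pairs and $y$, the other agents' batches are independent with mean $\mu_{-i}$, so we may replace their scores by $\mu_{-i}$. What remains is a polynomial that is affine in each $\hat s_i^{(k)}$ and equals $P(z)$ when all of them equal $z$. Lemma 8(a) now gives
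$$J:=E[\hat f\mid y,r]=V(b\alpha)+\sum_{k\ge2}\gamma_k\,\Lambda\big[(bz)^kP^{(k)}(b\alpha z)/k!\big].\tag{9}$$

*Step 2: three estimates.* Let $y$ be typical. Take any $\theta\in[-1,1]$ such that $s=\theta\delta$ satisfies $|s-a_i|\le\rho/8$. Put $d=|s-\mu_i|$.

We have $u'(z)=(\mu_i-z)\,\partial_iX_i(z,\mu_{-i})$. The second factor is positive on the whole real line, and it is within $\kappa/2$ of $\kappa$ when $|z-a_i|\le\rho$. Integrating from $s$ toward $\mu_i$ over a length $\min\{d,\rho\}/2$ gives
$$\Phi(\mu)-u(s)\ge\kappa d\min\{d,\rho\}/8.\tag{10}$$

By Lemma 4(b) and Cauchy's estimate, $P-u$ and $P'-u'$ are negligible on the disc $|z-s|\le\rho/8$. For large $C_0$ they are at most $\kappa m^2$. So $|P'(z)|\le2\kappa(|z-\mu_i|+m)$ on that disc. The Taylor coefficients $P_k$ of $P$ at $s$ therefore satisfy
$$|P_1|\le2\kappa(d+m),\qquad k|P_k|\le2\kappa(d+\rho)(8/\rho)^{k-1}.$$

For a polynomial $p=\sum_jp_j(z-\delta)^j$, put $\|p\|=\sum_j|p_j|m^j$. This norm is submultiplicative, and $\|z\|=\delta+m$. Inequalities (4) give $|\Lambda[p]|\le\|p\|$ and $|\Lambda[zp]|\le\delta^+\|p\|$. Applying them to $P(\theta z)-P(s)$ and to $P'(\theta z)$ yields
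$$V(\theta)=u(s)+O\big(\kappa m(d+m)\big),\tag{11}$$
$$|V'(\theta)|=O\big(\delta^+\kappa(d+m)\big).\tag{12}$$

The bounds on the coefficients also give $\|P^{(k)}(\theta z)/k!\|\le8\kappa(d+\rho)(16/\rho)^{k-1}$. Suppose now that $\theta=b\alpha$. If $K=0$, the sum in (9) vanishes. Otherwise its $k$-th term is at most
$$16\,c^+\kappa(d+\rho)\Big(\frac{8D}{\sqrt K}\Big)^k\Big(\frac{16(\delta+m)}{\rho}\Big)^{k-1}$$
in absolute value. Since $\delta+m\le\min\{2,2Km\}$, the ratio of consecutive bounds is $O(D\sqrt m/\rho)$, which is below $1/2$ by (8). The term $k=2$ dominates, and so
$$J=V(b\alpha)+O\big(c^+D^2\kappa m(1+d/\rho)\big).\tag{13}$$

*Step 3: the bonus covers every deviation.* Call the bid *aligned* if $|b\delta-\mu_i|\le Dm$ and $|\mu_i-a_i|\le\rho/16$. This condition does not depend on $y$. Define
$$\bar V=\begin{cases}V(b)&\text{if the bid is aligned,}\\ \Phi(\mu)&\text{otherwise.}\end{cases}$$
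The average of $\Lambda[z^k]$ over $y$ is $\delta^k$, so $EV(b)=P(b\delta)$. For an aligned bid we also have $0\le\Phi(\mu)-u(b\delta)\le\kappa(Dm)^2$. With (11), both cases give
$$E\bar V\le\Phi(\mu)+\mathrm{negl},\qquad\bar V\ge\Phi(\mu)-O(D^2\kappa m^2)\ \text{ for typical }y.\tag{14}$$

Let $y$ be typical, and let $s=b\alpha\delta$ and $d=|s-\mu_i|$. We claim that
$$|s-a_i|\le2\rho/D\quad\Longrightarrow\quad J\le\bar V+\lambda c^+/2.\tag{15}$$
First, (10), (11) and (13) imply
$$J\le\Phi(\mu)+\lambda c^+/4+O(\kappa m^2),\tag{16}$$
and the last term can be dropped when $d\ge Dm/2$. Indeed, if $d\ge\rho$, then by (8) the loss $\kappa d\rho/8$ exceeds the sum of both error terms. If $d<\rho$, the error in (13) is at most $\lambda c^+/4$, and what remains is $-\kappa d^2/8+O(\kappa m(d+m))$.

There are now three cases.

1. *The lie is large: $(1-\alpha)\delta\ge Dm/2$.* Then $\delta\ge Dm/4$, so $\delta_Y\ge\delta-m\ge\delta/2$ and $c\ge Dm/4$. Hence $\lambda c^+/4\ge D^5\kappa m^2/16$. This exceeds the error terms in (14) and (16) together, which proves (15).

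2. *The lie is not large, and the bid is not aligned.* Then $|s-b\delta|<Dm/2$. If $d<Dm/2$, we would have $|b\delta-\mu_i|<Dm$ and $|\mu_i-a_i|\le\rho/16$, so the bid would be aligned. Thus $d\ge Dm/2$, and (16) without its last term proves (15).

3. *The lie is not large, and the bid is aligned.* For every $\theta$ between $b\alpha$ and $b$, the point $\theta\delta$ is within $2Dm$ of $\mu_i$, and so within $\rho/8$ of $a_i$. By (12), $|V(b\alpha)-V(b)|=O(c^+D\kappa m)$. Then (13) gives $J\le V(b)+O(c^+D^2\kappa m)$, and (8) proves (15).

*Step 4: the test.* Let $y$ be typical. Outside a conditionally rare event, the other agents pass, and agent $i$'s scores are within $D^{-7}g_i$ of $s$ by Lemma 8(b).

Suppose that $|s-a_i|\le2\rho/D$. Outside that rare event, Lemma 4(a) gives $|\hat f|\le D^6$, so $M'\hat f+Q\ge-D^6T$. Replacing the fine by $M'\hat f+Q$ can then only help her. By (15),
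$$E[\Pi\mid y,r]\le B\delta_Y-Bc+M'J+Q+\mathrm{negl}\le B\delta_Y+M'\bar V+Q-Bc/2+\mathrm{negl}.$$

Suppose instead that $|s-a_i|>2\rho/D=2D^{-3}g_i$. Then she fails, outside the rare event. The same final bound holds, because $\bar V\ge-1$ by (8) and (14).

Now average over $y$, using (14) and $E\delta_Y=\delta$. Atypical $y$ contribute a negligible amount. □

### 5.4 Fees, Welfare and Revenue

**Lemma 10.** *If the other agents are truthful, then whatever agent $i$ does,*
$$EF_i=\sum_{\ell\le L}M'_\ell\,\Phi_\ell^{-i}(\mu_{-i})+\mathrm{negl}.$$

*Proof.* Imagine that all $L+1$ survey trials are generated, independently of $G$. Outside a rare event, the other agents' scores and anchors at level $\ell$ are within $D^{-4}\tau_\ell$ of their values.

Lemma 3(c) applies to $\Phi_\ell^{-i}$ on the polydisc with radii $D^{-2}\tau_\ell$. (For $n=2$ this function is linear.) By Lemma 4, $EH_{\ell,i}=\Phi_\ell^{-i}(\mu_{-i})+\mathrm{negl}$. By Lemmas 3(a) and 4(a), outside a rare event, $H_{\ell,i}=\max_{j\ne i}\mu_j+O(D^3\tau_\ell)$. So clipping is rare.

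Averaging over $G$ cancels the factors $1/\eta_\ell$, and summation by parts gives the claim. □

*Proof of Theorem 1.* Let the other agents be truthful. Agent $i$ cannot affect her fee, or the items she receives in learning stage $0$ and in the survey. Let $A_i\ge0$ be the expected value of those items. In a survey trial her reports affect her only through her bonus, whose mean is $B_\ell\delta_i-B_\ell E[c]$.

The rest of her utility is the sum of the variables $\Pi$, with $Q=0$, over the learning stages that are run. Apply Lemma 9 to stage $\ell$ with
$$Q=\sum_{k=\ell+1}^{L}\big(B_k\delta_i+M'_k\Phi_k(\mu)\big),$$
conditionally on the whole earlier history. By Lemma 6 its hypotheses hold outside a rare event. The resulting inequalities telescope. With Lemma 10 they give
$$U_i=A_i+\sum_\ell(1+\eta_\ell)B_\ell\delta_i+\sum_\ell M'_\ell\big(\Phi_\ell(\mu)-\Phi_\ell^{-i}(\mu_{-i})\big)+\mathrm{negl},\tag{17}$$
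$$U_i(\mathcal S)\le U_i-\tfrac12E\Big[\sum_{\text{trials}}Bc\Big]+\mathrm{negl}.$$
For large $C_0$ the negligible terms total at most $\varepsilon$. This proves incentive compatibility, and with (7) it proves part 3.

*Individual rationality.* Let $S^k$ be the softmax of $\mu$ at temperature $\tau_k$. Then
$$\Phi_\ell(\mu)-\Phi_\ell^{-i}(\mu_{-i})=-\sum_k\omega_k\tau_k\ln(1-S_i^k)\ge0.\tag{18}$$
For $\ell=0$ this is at least $\tau_0/(en)$, and $M'_0\ge n$. That term outweighs the negligible error in (17), so $U_i\ge0$.

*Welfare.* Since $M_L\le T$, we have $n/\tau_\ell\le\sqrt{nT}$ for all $\ell\le L$. Hence each of
$$M_0,\qquad n(L+1),\qquad\sum_\ell\eta_\ell M_\ell,\qquad\sum_\ell M'_\ell\tau_\ell,\qquad n\sum_\ell B_\ell\tag{19}$$
is $\tilde O(\sqrt{nT})$. In particular $\sum_\ell M'_\ell=T-\tilde O(\sqrt{nT})$.

Under truthful play, Lemmas 4 and 6 show that the shares chosen after stage $\ell$ have mean $X_\ell(\mu)+\mathrm{negl}$. By Lemma 3(a),
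$$\mathrm{Wel}\ge\sum_\ell M'_\ell\big(\mu_{(1)}-D^3\tau_\ell\big)+\mathrm{negl}=T\mu_{(1)}-\tilde O(\sqrt{nT}).$$

*Revenue.* Fix one agent with the highest value. For her, (18) equals $\mu_{(1)}-\mu_{(2)}+O(D^3\tau_\ell)$ by Lemma 3(a). Every other agent has $S_i^k\le1/2$, so their terms (18) sum to at most $2\sum_k\omega_k\tau_k\le2D^2\tau_\ell$. By (17) and (19),
$$\Big|\sum_iU_i-T(\mu_{(1)}-\mu_{(2)})\Big|=\tilde O(\sqrt{nT}).$$
Since $\mathrm{Rev}=\mathrm{Wel}-\sum_iU_i$, part 2 follows.

*Payments.* Credits are paid only when all agents pass, and then $|\hat\psi_{\ell,i}|\le D^6$. Bonuses and fines are $\tilde O(T)$. Each term of the fee is at most $TD^4\max\{\tau_\ell,\tau_L/\tau_\ell\}\le D^8T$ in absolute value. This proves part 4. □

### 5.5 Visible Allocations

*Proof of Theorem 2.* We may assume that $R\le T/32$. Let agent 2 be truthful with $\delta_2=1/2$, and let agent 1 have lift $\delta\in[1/4,3/4]$.

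For a *tape* $\omega\in\{0,1\}^T$, consider the strategy that bids $1$, reports $\omega_k$ on receiving the item for the $k$-th time, and reports $0$ in all other periods. Her expected number of items $x(\omega)$ and her expected payment $p(\omega)$ do not depend on $\delta$. Truthful play is equivalent to drawing the tape from the product Bernoulli law $\mathbb P_\delta$. Define
$$\bar U(\delta)=\max_\omega\{\delta x(\omega)-p(\omega)\},\qquad\Gamma_\delta(\omega)=\bar U(\delta)-\delta x(\omega)+p(\omega)\ge0,\qquad\bar x(\delta)=E_\delta\,x(\omega).$$
Incentive compatibility gives $E_\delta\Gamma_\delta\le\varepsilon$, so $\mathbb P_\delta[\Gamma_\delta>8\varepsilon]\le1/8$.

Let $h=1/(20\sqrt T)$, and suppose that $\delta\pm h\in[1/4,3/4]$. By Pinsker's inequality, both laws $\mathbb P_{\delta\pm h}$ are within total variation distance $1/8$ of $\mathbb P_\delta$. So some tape has both $\Gamma_{\delta+h}\le8\varepsilon$ and $\Gamma_{\delta-h}\le8\varepsilon$. Evaluating at this tape,
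$$\bar U(\delta+h)-2\bar U(\delta)+\bar U(\delta-h)=\Gamma_{\delta+h}-2\Gamma_\delta+\Gamma_{\delta-h}\le16\varepsilon.\tag{20}$$
A type $\delta'$ can draw her tape from $\mathbb P_\delta$, so we also have
$$\bar U(\delta')\ge\bar U(\delta)-\varepsilon+(\delta'-\delta)\bar x(\delta).\tag{21}$$

Let $k=\lfloor4R/(hT)\rfloor+1$ and $\delta_\pm=1/2\pm kh$. Note that $(k+1)h\le1/4$. The regret bound gives $\bar x(\delta_+)\ge3T/4$ and $\bar x(\delta_-)\le T/4$. By (21),
$$\frac{hT}2\le\big[\bar U(\delta_++h)-\bar U(\delta_+)\big]-\big[\bar U(\delta_-)-\bar U(\delta_--h)\big]+2\varepsilon .$$
Summing (20) over the $2k+1$ grid points from $\delta_-$ to $\delta_+$ bounds the right side by $50\varepsilon k$. Multiplying by $hT$ gives $T/800\le50\varepsilon(4R+\sqrt T)$. □

## 6 Extensions

### 6.1 Uninformed Agents

Truthful play requires only that an agent know $v_i$. The inequalities of Theorem 1 hold for each type profile, so they can be averaged over any belief. Truthfulness is therefore an $\varepsilon$-Bayes–Nash equilibrium for arbitrary beliefs about the action rates and about the other agents. These beliefs need not come from a common prior.

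### 6.2 Unknown Horizon

Run successive copies of $\mathcal M$ with horizons $2^k$ and errors $\varepsilon2^{-k}$, for $k\ge1$, and collect new bids each time. Theorem 1 applies to each copy conditionally on the earlier ones. At the end of any copy, after $T$ periods in all, the total gain from deviating is at most $\varepsilon$. The welfare and revenue errors at that time are $\tilde O(\sqrt{nT})$.

## 7 Discussion and Open Problems

**Stronger guarantees.** Theorem 1 gives an equilibrium with negligible error. It does not give exact or dominant-strategy truthfulness, and it says nothing about other equilibria or collusion. Participation is binding, and individual rationality holds only in expectation. NSV obtain ex-post individual rationality in their examples. Whether it can be added here at the same rates is open. The powers of the logarithm in our bounds are also far too large for practical use.

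**Richer outcomes.** The restriction to one kind of action matters. If an agent's outcome always reveals whether she had the item, hiding the allocation achieves nothing. It would be useful to know which families of outcome distributions admit a result like Theorem 1, and how the guarantee degrades when some allocations leak.

**Changing rates.** The test and the survey both rely on action rates that stay fixed. Lemmas 7 and 8 need fixed rates only within one trial. They may therefore be useful for drifting values, such as those in the Brownian model of NSV.

## A Omitted Proofs

*Proof of Lemma 3.* Let $S^k$ be the softmax at temperature $\tau_k$. Then
$$X=\sum_k\omega_kS^k,\qquad\partial_jX_j=\sum_k\frac{\omega_k}{\tau_k}S_j^k(1-S_j^k),\qquad\frac{\tau}{2D\tau_k}\le\omega_k\le\frac\tau{\tau_k}.$$

(a) At temperature $\tau_k$ both errors are at most $\tau_k\ln n$. Moreover $\sum_k\omega_k\tau_k\le D^2\tau$ and $\ln n\le D$.

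(b) By concavity, $\sigma_j\ge\sum_k\omega_kS_j^k(1-S_j^k)\ge\tau\kappa_j$. Take the largest $\tau_k\le g_j$ with $k\le\ell$. It is at least $g_j/2$. At this temperature, $j$ and her best rival each have probability at least $e^{-2}/n$. So $S_j^k(1-S_j^k)=\Omega(1/n)$, and this one term gives both lower bounds.

(c) Let $o$ maximize $a_o$. For $j\ne o$ we have $g_o\le g_j=\tau+a_o-a_j$. Fix $k$, and put $E_j(z)=\exp((z_j-z_o)/\tau_k)$ and $h=(a_o-a_j)/\tau_k$. On the polydisc, the exponent differs from $-h$ by at most $2D^{-2}(1+h)$. Treating $h\le D$ and $h>D$ separately gives
$$E_j(z)=E_j(a)\big(1+O(1/D)\big)+O(e^{-D/2}).$$
Since $E_o=1$, the sum $\sum_jE_j$ changes by a factor $1+O(1/D)$. It has positive real part, so $\Phi$ is analytic, and
$$S_j^k(z)=S_j^k(a)\big(1+O(1/D)\big)+O(e^{-D/2}).$$
The same relative estimate follows for $X_j$, for $1-X_j=\sum_{j'\ne j}X_{j'}$, and for $\partial_jX_j$. The additive errors are $T^{O(1)}e^{-D/2}$, which the lower bounds in (b) absorb. This proves the first two estimates. The third follows from $\sum_j|X_j(z)|\le2$.

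(d) Let $a^*=\max_{k\ne j}a_k$. For $k\ne j$ we have $g_k\le g_j+a^*-a_k$, as one checks separately for $a_j\ge a^*$ and for $a_j<a^*$. Hence $|\max_{k\ne j}a'_k-a^*|\le D^{-3}g_j$. Since $\tau_{\ell+1}\ge\tau_\ell/2$, we get $g'_j\ge(1-2D^{-3})g_j/2\ge g_j/3$.

Next, $S_j^{\ell+1}$ is proportional to $(S_j^\ell)^p$ with $p=2^{1/D}$, and $\sum_j(S_j^\ell)^p\ge n^{1-p}\ge1/2$. So $S_j^{\ell+1}\le2S_j^\ell$. It follows that $X_{\ell+1,j}\le4X_{\ell,j}$ for all $j$ at every real point. Summing over the other agents gives the same inequality for $1-X_j$. With (c), we conclude that $\sigma'_j\le16(1+O(1/D))\sigma_j\le17\sigma_j$. □

*Proof of Lemma 4.* Let $|z|_\rho=\max_j|z_j|/\rho_j$. The coefficient of $t_1\cdots t_k$ in $f(a+\sum_ht_hz^{(h)})$ is $k!\,f_k[z^{(1)},\dots,z^{(k)}]$. Cauchy's estimate on the discs $|t_h|\le1/(k|z^{(h)}|_\rho)$ gives, for $k\ge1$,
$$\big|f_k[z^{(1)},\dots,z^{(k)}]\big|\le A\,\frac{k^k}{k!}\prod_h|z^{(h)}|_\rho\le A\,e^k\prod_h|z^{(h)}|_\rho .$$
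Summing over $k$ proves (a), since scores and anchors lie in $[-1,1]^n$. The one-variable Cauchy estimate gives $|f_k[z,\dots,z]|\le A|z|_\rho^k$, which proves (b). Part (c) follows from multilinearity. □

*Proof of the bound on $\gamma_j$ in Lemma 8.* Sample $\xi_1,\xi_2,\dots$ without replacement from $K'\ge K$ bits with mean $p$. Put
$$m_j=E\prod_{h\le j}(\xi_h-p),\qquad p_*=\min\{p,1-p\},\qquad\vartheta=4D/\sqrt K .$$
We claim that $|m_j|\le2p_*\vartheta^j$ for $1\le j\le\min\{D,K\}$. If $\vartheta\ge1$, this follows from $|m_j|\le E|\xi_1-p|\le2p_*$.

Let $\vartheta<1$. The centered bits sum to zero, and $(\xi-p)^2=(1-2p)(\xi-p)+p(1-p)$. Therefore
$$m_{j+1}=-\frac j{K'-j}\big[(1-2p)m_j+p(1-p)m_{j-1}\big],\qquad m_0=1,\quad m_1=0 .$$
For $j<D$ we have $j/(K'-j)\le\vartheta^2/8$, and the claim follows by induction.

Now write $\xi_h-\xi'_h-\alpha=(\xi_h-(1-\alpha_1))-(\xi'_h-\alpha_0)$, and expand $\gamma_j$ into $2^j$ terms. The two samples are independent, and $4\alpha_0\alpha_1\le2(\alpha_0+\alpha_1)$. So each term is at most $2(\alpha_0+\alpha_1)\vartheta^j$ in absolute value. Hence $|\gamma_j|\le2(1-\alpha)(2\vartheta)^j$. □
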